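# The 2-Layer $N$-Relay Symmetric Gaussian Network with Reciprocal Links: Capacity Within a Constant Factor and an Exact Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a layered Gaussian relay network, each layer of parallel relays is heard only by the next one. Thakor and Abbas gave cut-set bounds for the symmetric network with two layers of $N$ relays. Wireless links, however, work in both directions, and in this paper we ask what the omitted backward links are worth. With one layer they raise capacity by at most a constant factor. For two layers we determine the capacity, with and without them, within a universal factor for all $N$ and all gains $r_1,r_2,r_3$ of the three hops. The largest ratio of the two capacities is $\Theta(N^{1/3})$. We then prove an upper bound that can be stronger than the cut-set bound. If $N\to\infty$ with $N^2r_2=b$ fixed and $N^2r_1r_3\to0$, the capacity without backward links vanishes, and with them it is at most $\operatorname{arsinh}(b/2)+o(1)$ nats. If also $\sigma=\min\{Nr_1,N^2r_3\}\to\infty$ and $N^2r_1r_3=\sigma^{-o(1)}$, the capacity tends to exactly $\operatorname{arsinh}(b/2)$, while the cut-set bound tends to the larger value $\log(1+b)$.

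## I. Introduction

Few Gaussian networks with several relays have a known capacity. The network of two parallel relays was introduced by Schein and Gallager [1]. Niesen and Diggavi [2] approximated the capacity of its symmetric $N$-relay version, the diamond network, within 1.8 bits and within a factor of 14. Thakor and Abbas [3] added a second layer of relays. They derived cut-set bounds, observed that correlation between the layers is not needed in them, and left the approximation of capacity open. Other work on layered networks includes [4], [5].

For general networks, cycles included, the approximations in [6], [7] have an additive gap linear in the number of nodes, or a multiplicative gap quadratic in the maximum degree. The work closest to our question is by Chern, Farnia and Özgür [8]. They showed that every unicast Gaussian network has an acyclic subnetwork that preserves capacity up to an additive gap depending on its size but not on its gains. Linear schemes for parallel relays with output feedback appear in [9]. Bounds stronger than the cut-set bound are known for relay and diamond channels [10]–[12].

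The model of [3] has no link from a layer to the one before it. By reciprocity, a physical network has such links, with the same gains as the forward links. We restore them and ask whether they change the capacity substantially. One might expect not, since every relay is already connected to the whole next layer. However, $N$ relays add a common signal coherently and their noises incoherently. Two layers that hear each other can therefore amplify a signal far too weak for any one relay, by passing it back and forth.

We obtain two results.

- Theorem 2 gives the capacity of both networks within a universal factor, for all $N$ and all gains. The backward links can multiply capacity by order $N^{1/3}$, and by no more. For suitable gains every acyclic subnetwork loses a factor of order at least $\log N$, so the result of [8] has no constant-factor analogue.
- Theorem 3 concerns large networks with a fixed coherent signal-to-noise ratio $b$ between the layers, and with outer hops so weak that the forward links alone carry a vanishing rate. The largest limiting capacity of such reciprocal networks is exactly $\operatorname{arsinh}(b/2)$. The converse holds for arbitrary codes and is strictly stronger than the cut-set bound where this value is attained.

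Several ingredients are borrowed. Lemmas 1 and 2 extend the arguments of [2]. Encoding data by steering a chaotic map with small perturbations is due to Hayes, Grebogi and Ott [13]. The link between rate and the growth of an unstable linear system goes back to [14], [15]. Appendix B uses a change of variables as in Rioul [16] and a Lipschitz estimate of Bakry and Ledoux [17].

Section II sets up the two networks. Section III derives the bounds and combines them into the two theorems. Section IV lists open problems, and the appendices hold the remaining calculations.

## II. Network Model

We keep the labels of [3]. The source $s$ has index 0, the destination $d$ has index 3, and the relays are $1j$ and $2j$ for $j=1,\dots,N$, with $N\ge2$. The three hops have power gains $r_1,r_2,r_3>0$. Put
$$a=r_1,\qquad b=N^2r_2,\qquad c=N^2r_3 .$$
A bar over a signal denotes its average over a layer, as in $\bar X_1=\frac1N\sum_jX_{1j}$. In each time slot, the *reciprocal network* is
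$$
\begin{aligned}
Y_0&=N\sqrt a\,\bar X_1+Z_0, & Y_{1j}&=\sqrt a\,X_0+\sqrt b\,\bar X_2+Z_{1j},\\
Y_3&=\sqrt c\,\bar X_2+Z_3, & Y_{2j}&=\sqrt b\,\bar X_1+\sqrt{r_3}\,X_3+Z_{2j}.
\end{aligned}\tag{1}
$$
All noises are independent standard Gaussians. The *one-way network* of [3] is obtained by deleting $Y_0$, the term $\sqrt b\,\bar X_2$ and the term $\sqrt{r_3}X_3$.

Nodes are full duplex. In a code of length $T$, the input of a node at time $t$ is a function of its outputs before $t$ and, for the source, of the uniform message $V$. Every node obeys $\frac1T\sum_t\mathbb E X[t]^2\le1$. We write $C_\leftrightarrow$ and $C_\to$ for the two capacities, and $\overline C_\leftrightarrow$ and $\overline C_\to$ for their cut-set bounds [18]. Logarithms are natural.

We use two standard facts about achievable rates. First, a scheme that restarts after every frame of fixed length creates a memoryless channel from the source's data in a frame to the destination's outputs. If the power constraints hold on average, its mutual information per slot is achievable, by the coding theorem with cost constraints. Second, all nodes may use power $P\ge1$ for a fraction $1/P$ of the time. Hence, in either network and for fixed $N$,
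$$C(a,b,c)\ge \tfrac1P\,C(Pa,Pb,Pc).\tag{2}$$

For one layer of relays the following is known.

**Theorem 1** ([2], Theorem 2, Corollary 3 and their proofs). *In the symmetric diamond network with $N\ge2$ relays, the cut-set bound is at most 14 times the best rate of bursty amplify-and-forward.*

Links into the source or out of the destination do not increase the cut-set bound. Making the diamond network reciprocal therefore gains at most a factor of 14. Two layers are the first case in which a backward link can lead from the source side of a cut to the destination side.

## III. Bounds on the capacity of the reciprocal 2-layer $N$-relay Gaussian network

The bounds are expressed through
$$\Gamma_0=\min\{Na,\ Nb,\ c,\ \sqrt{Nab},\ \sqrt{bc}\},\qquad \tau=(abc)^{1/3},\qquad \mu=\min\{Na,b,c\},\tag{3}$$
$$\Gamma_\to=\min\{\Gamma_0,\tau\},\qquad \Gamma_\leftrightarrow=\min\{\Gamma_0,\max\{\tau,b\}\}=\max\{\Gamma_\to,\mu\}.\tag{4}$$
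The last equality holds because $\min\{\Gamma_0,b\}=\mu$. All these quantities are homogeneous of degree one in $(a,b,c)$. Since $\Gamma_0\ge\mu$ and $\tau^3\ge\mu^3/N$,
$$\Gamma_\to\ge\mu N^{-1/3}.\tag{5}$$

Two elementary estimates will recur. For a real random variable $S$ and side information $F$, let $J(S|F)=I(S;S+Z|F)$, where $Z$ is a standard Gaussian independent of $(S,F)$. For any estimate $\hat S$ computed from $F$,
$$J(S|F)\le\tfrac12\log\bigl(1+\mathbb E(S-\hat S)^2\bigr)\le\tfrac12\,\mathbb E(S-\hat S)^2.\tag{6}$$
Next, let $x\in\mathbb R^N$ and let $B$ be a uniformly random set of $k\ge1$ indices. The variance formula for sampling without replacement gives
$$\mathbb E\Bigl(\frac1k\sum_{j\in B}x_j-\bar x\Bigr)^2\le\frac1k\cdot\frac1N\sum_jx_j^2 .\tag{7}$$

*Cut-set bounds.* Fix any input distribution. Place $k_i$ randomly chosen relays of layer $i$ on the destination side of a cut. By (7), that side can estimate $\bar X_i$ with mean square error at most $v(k_i)$, where
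$$v(0)=1,\qquad v(k)=1/k\ \ (0<k<N),\qquad v(N)=0.$$
The chosen receivers of a layer see one signal in independent noises, so their sum is a sufficient statistic. Apply (6) to these two sums and to $d$. The minimum cut is at most the average cut, so
$$\overline C_\leftrightarrow\le\tfrac12\log\Bigl(1+\bigl(\sqrt{k_1a}+\sqrt{k_1b\,v(k_2)}\bigr)^2\Bigr)+\tfrac12\log\bigl(1+k_2b\,v(k_1)\bigr)+\tfrac12\log\bigl(1+c\,v(k_2)\bigr).\tag{8}$$
The same bound holds for $\overline C_\to$ without the backward term $k_1b\,v(k_2)$. The choices of $k_1,k_2$ in Appendix A yield the following.

**Lemma 1.** *$\overline C_\to\le6\log(1+\Gamma_\to)$ and $\overline C_\leftrightarrow\le6\log(1+\Gamma_\leftrightarrow)$.*

*Amplify-and-forward.* Use frames of three slots, in which the source, layer 1 and layer 2 transmit in turn. The backward links then cause no interference. The source sends a standard Gaussian, and each relay scales its observation to unit power. The observations in the two layers have powers $1+a$ and $1+b(a+1/N)/(1+a)$. The noise-to-signal ratio at $d$ is therefore
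$$\frac1{Na}+\frac{1+a}{Nab}+\frac{1+a+ab+b/N}{abc}.\tag{9}$$
When expanded, this has seven terms, each at most $1/\Gamma_\to$ if $\Gamma_\to\ge1$. The rate is then at least $\frac16\log(1+\Gamma_\to/7)$. If $\Gamma_\to<1$, (2) with $P=1/\Gamma_\to$ gives the rate $\frac16\Gamma_\to\log(8/7)$. The two cases prove the next lemma.

**Lemma 2.** *Both $C_\to$ and $C_\leftrightarrow$ are at least $\frac1{50}\log(1+\Gamma_\to)$.*

*Steering the relay loop.* By (4), it remains to achieve a rate of order $\log(1+\mu)$ in the reciprocal network. The two layers will iterate the map $\theta\mapsto\kappa\sin\theta$. The source, which overhears layer 1, keeps them on an orbit of its choice. This needs little power because the loop noise has variance $O(1/N)$.

Assume first that $e^9\le\mu\le N$. Put $\beta=\sqrt\mu/2$ and $\kappa=\beta/\sqrt e$. Let $\mathcal M$ be the set of integers $M$ with $\pi|M|+\pi/2\le\kappa$, so that $|\mathcal M|\ge2\kappa/\pi-2\ge\kappa/\pi$. A frame carries independent uniform symbols $M_1,\dots,M_n\in\mathcal M$. With $M_0=0$ and $\theta_{n+1}=0$, the source computes
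$$\theta_i=\pi M_i+(-1)^{M_i}\arcsin(\theta_{i+1}/\kappa),\qquad i=n,\dots,0.$$
By induction $|\theta_i|\le\kappa$, so these numbers are well defined, and
$$\theta_{i+1}=\kappa\sin\theta_i,\qquad|\theta_i-\pi M_i|\le\pi/2.\tag{10}$$

The source opens the frame by sending $\theta_0/\sqrt a$. Rounds $i=0,\dots,n-1$ follow. At the start of round $i$, relay $1j$ holds an observation $s_i+Z_{1j}$, where $s_0=\theta_0$. A round has three slots.

1. Relay $1j$ sends $\sin(s_i+Z_{1j})$. Call the average of these inputs $U_i$. Relay $2j$ stores $Y_{2j}=\sqrt b\,U_i+Z_{2j}$, and the source obtains $\hat U_i=U_i+Z_0/(N\sqrt a)$.
2. Relay $2j$ sends $(\beta/b)Y_{2j}$, and the source sends $(\theta_{i+1}-\beta\hat U_i)/\sqrt a$. Layer 1 keeps what it receives for the next round.
3. Relay $2j$ sends $Y_{2j}/\sqrt{2b}$, and the destination forms $\hat\theta_{i+1}=\beta\sqrt{2/c}\;Y_3$.

The common signal received by layer 1 in the second slot is
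$$s_{i+1}=\theta_{i+1}-\frac{\beta Z_0}{N\sqrt a}+\frac{\beta\bar Z_2}{\sqrt b}.\tag{11}$$
Errors thus do not accumulate, and $\mathbb E(s_i-\theta_i)^2\le2\beta^2/(N\mu)=1/(2N)$ for all $i$. Given $s_i$ and the symbols, $U_i$ has mean $e^{-1/2}\sin s_i$ and variance at most $1/N$. By (10),
$$\mathbb E(\beta U_i-\theta_{i+1})^2\le\beta^2\Bigl(\frac1N+\frac1{2eN}\Bigr)\le\frac{\mu}{2N}.\tag{12}$$

The source's power in the second slot is at most $\bigl(\frac\mu{2N}+\frac1{4N}\bigr)/a\le\frac34$. Its opening symbol has energy at most $\pi^2/(4a)$, which is negligible per slot as $n\to\infty$. Every relay transmission has power at most 1, because $|U_i|\le1$ and $b\ge\mu\ge1$.

At the destination, $\hat\theta_{i+1}=\beta U_i+\beta\bar Z_2/\sqrt b+\beta\sqrt{2/c}\,Z_3$. By (12) and $\mu\le N$,
$$\mathbb E(\hat\theta_{i+1}-\theta_{i+1})^2\le\tfrac12+\tfrac14+\tfrac12 .$$
With (10) this gives $\mathbb E(\hat\theta_i/\pi-M_i)^2\le1$. Adding an independent uniform variable on $[-\frac12,\frac12]$ to $M_i$ and using the Gaussian entropy bound, we get $H(M_i|\hat\theta_i)\le\frac12\log(2\pi e\cdot\frac{13}{12})$. Each symbol therefore contributes at least
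$$\log(\kappa/\pi)-\tfrac12\log(2\pi e\cdot\tfrac{13}{12})\ge\tfrac12\log\mu-4$$
to the mutual information of a frame of $3n+1$ slots. Letting $n\to\infty$ gives
$$C_\leftrightarrow\ge\tfrac16\log\mu-\tfrac43\ge\tfrac1{75}\log(1+\mu).$$

If $\mu>N$, then (5) gives $\Gamma_\to\ge\mu^{2/3}$, and Lemma 2 again gives $C_\leftrightarrow\ge\frac1{75}\log(1+\mu)$. This inequality thus holds whenever $\mu\ge e^9$. For $\mu<e^9$, (2) with $P=e^9/\mu$ gives $C_\leftrightarrow\ge\frac9{75}e^{-9}\mu$. We have proved the following.

**Lemma 3.** *For all $N\ge2$ and all gains, $C_\leftrightarrow\ge10^{-5}\log(1+\mu)$.*

*A bound beyond the cut-set bound.* With $k_1=k_2=k$, the bound (8) allows about $\frac12\log(1+b)$ in each direction between the layers. We now show that both directions cannot be used this fully. A sample of $k$ relays from one layer can already partly predict its incoming signal from its own past. Revealing $k$ relays of the other layer improves that prediction beyond what (8) takes into account.

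Fix a code of length $T$ and an integer $1\le k\le N/2$. For a set $A$ of nodes other than $s$, define
$$D(A)=\frac1T\bigl[h(Y_A^T)-h(Z_A^T)\bigr]=\frac1T\sum_{t=1}^TI\bigl(X[t];Y_A[t]\bigm|Y_A^{t-1}\bigr),\tag{13}$$
where $X[t]$ is the vector of all inputs at time $t$. List each layer in an independent uniformly random order, and let $B_i$ consist of the first $k$ relays of layer $i$. Put
$$K=\mathbb E\,D(B_1\cup B_2\cup\{d\}).$$
The chain rule gives $h(Y_A^T|V)\ge h(Z_A^T)$, and so $I(V;Y_3^T)\le TK$. By Fano's inequality it suffices to bound $K$.

**Step 1: removing one sample.** Because the network has cycles, $D$ need not be monotone, but it nearly is. Let $B$ be $B_1$ or $B_2$. Let $A$ consist of the other sample and $d$, and let $B^c$ be all nodes outside $B$, including $s$. The message and all past outputs determine all inputs, so $h(Y_B^T,Y_{B^c}^T|V)=h(Z_B^T)+h(Z_{B^c}^T)$. Hence
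$$
\begin{aligned}
T\,[D(A)-D(A\cup B)]&=h(Z_B^T)-h(Y_B^T|Y_A^T)\\
&\le h(Z_B^T)-h(Y_B^T|Y_{B^c}^T,V)\\
&=\sum_t\Bigl[h\bigl(Y_{B^c}[t]\bigm|Y_{B^c}^{t-1},V\bigr)-h\bigl(Z_{B^c}[t]\bigr)\Bigr].
\end{aligned}
$$
The last conditioning determines every input outside $B$. The only unknown part of the received signals is the sum of the inputs in $B$. Estimate it by $k$ times the average of the other $N-k$ inputs of that layer. The error is $kN/(N-k)$ times the difference between the sample mean and the layer mean. By (7), its mean square, averaged over $t$ and $B$, is at most $4k$.

This sum is heard by $N$ relays with gain $r_2$, and by $s$ with gain $r_1$ or by $d$ with gain $r_3$. Applying (6) to each receiver gives
$$\mathbb E\,D(B_i\cup\{d\})\le K+\varepsilon\quad(i=1,2),\qquad\varepsilon=2k(r_1+Nr_2+r_3).\tag{14}$$

**Step 2: two prediction problems.** Let $t$ be uniform on $\{1,\dots,T\}$ and independent of everything else. Inputs without a time index now refer to time $t$. Put
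$$S_1=\sqrt{ka}\,X_0+\sqrt{kb}\,\bar X_2,\qquad S_2=\sqrt{kb}\,\bar X_1 .$$
Given $X_3$, observing the outputs of $B_i$ is equivalent to observing $S_i$ in standard Gaussian noise. For $0\le j\le k$, let $F_{i,j}$ consist of

- the time $t$, the set $B_i$, and the outputs of $B_i$ and $d$ before time $t$;
- the labels of the first $j$ listed relays of the other layer, and their outputs before time $t$.

Let $\Delta_i(j)=J(S_i|F_{i,j})$, which is nonincreasing in $j$. Then
$$\Delta_i(0)\le K+\varepsilon,\qquad K\le\Delta_1(k)+\Delta_2(k)+\frac c{2k}.\tag{15}$$
The first inequality follows from (14) by dropping $Y_3[t]$ in (13). For the second, bound the mutual information in (13) by the sum of the terms for $B_1$, $B_2$ and $d$, whose noises are independent. The term for $d$ is at most $c/(2k)$, by (6) and (7).

**Step 3: revealing one relay.** Fix $i$ and $j<k$. Write $F=F_{i,j}$ and $O=S_i+Z$. Let $\bar X$ be the average input of the other layer, and let $X'$ be the input of its $(j+1)$st listed relay.

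Let $G$ be obtained by applying to $O$ its conditional distribution function given $F$, followed by the inverse standard Gaussian distribution function. Then $G$ is a standard Gaussian independent of $F$. Appendix B shows that
$$\mathbb E[GS_i]\ge2\sinh\Delta_i(j).\tag{16}$$

Given $F$, $Z$ and all signals in the network, the next listed relay is uniform among the $N-j$ remaining ones. The inputs of the first $j$ relays are functions of $F$, and so are uncorrelated with $G$. Therefore
$$\mathbb E[GX']=\frac N{N-j}\,\mathbb E[G\bar X],\qquad \sqrt{kb}\;\mathbb E[G\bar X]\ge2\sinh\Delta_i(j)-\sqrt{ka},\tag{17}$$
where the inequality uses (16) and $|\mathbb E[GX_0]|\le1$.

Write $\omega=\mathbb E[GX']$. Since $\mathbb EX'^2\le1$, we have $\mathbb E(G-\omega X')^2\le1-\omega^2$. Also, $X'$ is a function of $F_{i,j+1}$. Thus
$$\Delta_i(j)-\Delta_i(j+1)=I(O;F_{i,j+1}|F)\ge I(G;X'|F)\ge I(G;X')\ge-\tfrac12\log(1-\omega^2)\ge\tfrac12\omega^2 .\tag{18}$$
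The second inequality uses the independence of $G$ and $F$.

**Step 4: summation.** Choose the $i$ with the larger $\Delta_i(k)$. Put
$$\delta_j=\Delta_i(j)-\tfrac12\sqrt{ka},\qquad\varepsilon'=\sqrt{ka}+\frac c{2k},\qquad R^*=\operatorname{arsinh}(b/2).$$
We claim that $K\le R^*+\varepsilon+2\varepsilon'$. We may assume $K>\max\{\varepsilon',R^*\}$. By (15), $\delta_j\ge\delta_k\ge(K-\varepsilon')/2>0$.

Since $\sinh'\ge1$, the right side of the inequality in (17) is at least $2\sinh\delta_j$. So (18) gives
$$\delta_j-\delta_{j+1}\ge\frac{2\sinh^2\delta_j}{kb}.$$
The function $-\coth'=1/\sinh^2$ decreases on $(0,\infty)$, and hence $\coth\delta_{j+1}-\coth\delta_j\ge2/(kb)$. Summing over $j$ and using (15),
$$\coth\frac{K-\varepsilon'}2\ge\coth(K+\varepsilon)+\frac2b .\tag{19}$$
Equivalently, $K-\varepsilon'\le2g(K+\varepsilon)$, where $g(y)=\operatorname{arcoth}(\coth y+2/b)$. The identity $\coth(y/2)-\coth y=1/\sinh y$ shows that $2g(R^*)=R^*$. For $y\ge R^*$ we have $\sinh y\ge b/2$, and so
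$$g'(y)=\Bigl(1+\frac4b\sinh y\cosh y+\frac4{b^2}\sinh^2y\Bigr)^{-1}\le\frac14 .$$
Therefore $K-\varepsilon'\le R^*+\frac12(K+\varepsilon-R^*)$, which is the claim. This establishes the following bound.

**Lemma 4.** *For all gains and every integer $1\le k\le N/2$,*
$$C_\leftrightarrow\le\operatorname{arsinh}\frac b2+2\sqrt{ka}+\frac ck+2k(r_1+Nr_2+r_3).\tag{20}$$

*A matching linear scheme.* Fix $b$ and $p\in(0,1)$. Put
$$R=\operatorname{arsinh}(pb/2),\qquad w=e^{-R},\qquad\lambda=e^{R/2},\qquad\sigma=\min\{Na,c\}.$$
Suppose that $\sigma\to\infty$ and $ac\to0$. Let $n$ be the largest odd integer with $e^{Rn}\le\sigma/(ac)=\min\{1/a,N/c\}$. Then $n\to\infty$.

In slot 1 the source sends a standard Gaussian $\theta$. Each relay keeps one register. Relay $1j$ starts with $W_{0,j}=\sqrt a\,\theta+Z_{1j}$, and relay $2j$ starts with $W_{-1,j}=0$. For $i=0,\dots,n$, the layer holding the registers $W_{i,j}$ sends $\sqrt p\,W_{i,j}$ in slot $i+2$. If $i<n$, relay $j$ of the other layer receives $Y_j$ and sets
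$$W_{i+1,j}=wW_{i-1,j}+\sqrt{1-w^2}\;Y_j .\tag{21}$$
As $n$ is odd, the last transmission is made by layer 2, and the destination records it.

Since $pb=1/w-w$, the averages $u_i=\frac1N\sum_jW_{i,j}$ satisfy
$$u_{i+1}=(\lambda-\lambda^{-3})u_i+\lambda^{-2}u_{i-1}+\sqrt{1-w^2}\;\bar Z,\tag{22}$$
with a fresh noise $\bar Z$ of variance $1/N$ at each step. The characteristic roots are $\lambda$ and $-\lambda^{-3}$.

This stream uses only one direction between the layers in each slot. We run a second stream, with its own symbol and registers, delayed by one slot. It always uses the opposite direction, and its source symbol arrives while layer 2 is still silent. The two streams therefore do not interfere, and together they occupy $n+3$ slots.

Appendix C shows that the power constraints hold for large $n$, and that each stream arrives with signal-to-noise ratio at least $\frac14p\,w^2\sigma\tanh^2R$. Consequently
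$$C_\leftrightarrow\ge\frac{\log\bigl(1+\frac14p\,w^2\sigma\tanh^2R\bigr)}{3+R^{-1}\bigl(\log\sigma+\log\frac1{ac}\bigr)} .$$
If $\log\frac1{ac}=o(\log\sigma)$, the right side tends to $R$. Letting $p\uparrow1$ proves the last lemma.

**Lemma 5.** *If $b$ is fixed, $\sigma\to\infty$, $ac\to0$ and $\log\frac1{ac}=o(\log\sigma)$, then $\liminf C_\leftrightarrow\ge\operatorname{arsinh}(b/2)$.*

We can now collect the main results.

**Theorem 2.** *For all $N\ge2$ and $r_1,r_2,r_3>0$, with $\Gamma_\to$ and $\Gamma_\leftrightarrow$ as in (4),*
$$\tfrac1{50}\log(1+\Gamma_\to)\le C_\to\le\overline C_\to\le6\log(1+\Gamma_\to),$$
$$10^{-5}\log(1+\Gamma_\leftrightarrow)\le C_\leftrightarrow\le\overline C_\leftrightarrow\le6\log(1+\Gamma_\leftrightarrow).$$
*The supremum of $C_\leftrightarrow/C_\to$ over the gains is $\Theta(N^{1/3})$, and this order is attained at $r_1=1/N$, $r_2=r_3=1/N^2$. For these gains $C_\leftrightarrow=\Theta(1)$, while every acyclic network obtained by deleting links has capacity $O(1/\log N)$.*

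*Proof.* The inequalities follow from Lemmas 1–3 and (4). By (4) and (5), $\Gamma_\leftrightarrow\le N^{1/3}\Gamma_\to$, so the ratio of capacities is at most $300N^{1/3}$. For the stated gains, $Na=b=c=1$, which gives $\Gamma_\leftrightarrow=1$ and $\Gamma_\to=N^{-1/3}$. Acyclic subnetworks are bounded in Appendix E. ∎

**Theorem 3.** *Let $N\to\infty$ with $N^2r_2=b>0$ fixed and $N^2r_1r_3\to0$. Put $\sigma=\min\{Nr_1,N^2r_3\}$.*

1. *$C_\to\to0$ and $\limsup C_\leftrightarrow\le\operatorname{arsinh}(b/2)$.*
2. *If $\sigma\to\infty$, then $\overline C_\leftrightarrow\to\log(1+b)$.*
3. *If $\sigma\to\infty$ and $N^2r_1r_3=\sigma^{-o(1)}$, then*
$$\lim_{N\to\infty}C_\leftrightarrow=\operatorname{arsinh}\frac b2=\log\frac{b+\sqrt{b^2+4}}2<\log(1+b).$$

*Proof.* Since $ac\to0$, Lemma 1 gives $C_\to\le6\log(1+\tau)\to0$. It also gives $C_\leftrightarrow\le6\log(1+\sigma)$. Passing to subsequences, we may thus assume that $\sigma$ is bounded away from zero.

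Take $k=\lceil\sqrt{c/a}\,\rceil$. Then $k\sim c/\sqrt{ac}\to\infty$, and each of
$$ka\sim\sqrt{ac},\qquad\frac ck\le\sqrt{ac},\qquad\frac kN\sim\frac{\sqrt{ac}}{Na},\qquad kNr_2=\frac{kb}N,\qquad kr_3=\frac kN\cdot\frac{ac}{Na}$$
tends to zero. Lemma 4 now gives part 1. Taking $k_1=k_2=k$ in (8) gives the upper bound in part 2, and Appendix D gives the lower bound. Part 3 follows from part 1 and Lemma 5. ∎

For example, take $r_1=N^{-1/2}$, $r_2=N^{-2}$ and $r_3=N^{-3/2}/\log N$. The one-way capacity tends to 0. The reciprocal capacity tends to $\log\frac{1+\sqrt5}2\approx0.481$, and its cut-set bound tends to $\log2\approx0.693$.

**Remark 1.** A backward link between the layers matters most on cuts with $k_1>k_2$. It is suggested in passing in [3] that such cuts may be ignored. In fact they are needed even in the one-way network. At $Na=b=c=1$, the bound $O(N^{-1/3})$ comes from $k_1\approx N^{2/3}$ and $k_2\approx N^{1/3}$, while the cuts with $k_1\le k_2$ give only a constant (Appendix D).

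**Remark 2.** The cut-set limit in Theorem 3 is approached with inputs that are independent across the layers, in agreement with [3]. The smaller value of the capacity comes from (15), which ties the two directions together over the whole block.

## IV. Conclusion and future directions

Backward links are worth at most a constant factor in the symmetric diamond network, but up to $\Theta(N^{1/3})$ once there are two layers. We approximated the capacity of the reciprocal 2-layer network within a universal factor, which we have not optimized, and found its exact limit in the regime of Theorem 3(3).

The following questions remain open: (1) approximating $C_\leftrightarrow$ within an additive constant, (2) finding its exact limit when $Na$, $b$ and $c$ are all fixed, (3) deciding whether Lemma 3 survives when the source cannot hear layer 1, and (4) finding the analogue of $\operatorname{arsinh}(b/2)$ for $L$ layers.

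## Appendix A. Choosing the cuts in Lemma 1

Let $\gamma$ be $\Gamma_\to$ or $\Gamma_\leftrightarrow$, according to the network. Take $k_i=\lceil x_i\rceil$ from the following table.

| Case | $x_1$ | $x_2$ |
|---|---|---|
| $\gamma=\Gamma_0=Na$ | $N$ | $N$ |
| $\gamma=\Gamma_0=Nb$ | $0$ | $N$ |
| $\gamma=\Gamma_0=c$ | $0$ | $0$ |
| $\gamma=\Gamma_0=\sqrt{Nab}$ | $\gamma/a$ | $N$ |
| $\gamma=\Gamma_0=\sqrt{bc}$ | $0$ | $\gamma/b$ |
| $\gamma<\Gamma_0$ | $\gamma/a$ | $\gamma^2/(ab)$ |

Every entry is at most $N$, because $\gamma\le\Gamma_0$. Every nonzero entry is also at least 1. In the fourth row $\gamma/a=Nb/\gamma\ge1$, and in the fifth $\gamma/b=c/\gamma\ge1$. In the last row $\gamma\ge\tau$, so $x_1\ge bc/\gamma^2\ge1$ and $x_2\ge c/\gamma\ge1$.

Hence $x_i\le k_i\le2x_i$, and substitution gives, in every row,
$$k_1a\le2\gamma,\qquad k_2b\,v(k_1)\le2\gamma,\qquad c\,v(k_2)\le\gamma .$$
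The backward term $k_1b\,v(k_2)$ vanishes in the first five rows. In the last row it is at most $2b^2/\gamma$. This is at most $2\gamma$ in the reciprocal network, where $\gamma=\max\{\tau,b\}$.

So (8) is at most $\frac12[\log(1+8\gamma)+\log(1+2\gamma)+\log(1+\gamma)]\le6\log(1+\gamma)$.

## Appendix B. The covariance inequality (16)

First suppose there is no side information. Let $\mathbb ES^2<\infty$ and $O=S+Z$. Write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function. Then $O$ has density $p_O(y)=\mathbb E\varphi(y-S)$ and distribution function $P_O(y)=\mathbb E\Phi(y-S)$. The map $f=\Phi^{-1}\circ P_O$ is a smooth increasing bijection of $\mathbb R$. We have $G=f(O)$ and $p_O=(\varphi\circ f)f'$.

The function $\mathcal I=\varphi\circ\Phi^{-1}$ is concave, since $\mathcal I''=-1/\mathcal I$. By Jensen's inequality,
$$p_O(y)=\mathbb E\,\mathcal I\bigl(\Phi(y-S)\bigr)\le\mathcal I\bigl(P_O(y)\bigr)=\varphi(f(y)).$$
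Thus $0<f'\le1$, and $\ell=-\log f'(O)$ is nonnegative. The formula for $p_O$ gives
$$\mathbb E\ell=h(O)-h(G)=I(S;O).$$

Now integrate by parts against the Gaussian density, once in $G$ and once in $Z$. Both derivatives are positive, so Tonelli's theorem justifies this:
$$\mathbb E[GO]=\mathbb E\,(f^{-1})'(G)=\mathbb Ee^{\ell},\qquad\mathbb E[GZ]=\mathbb Ef'(S+Z)=\mathbb Ee^{-\ell}.$$
Subtracting, and using the convexity of $\sinh$ on $[0,\infty)$,
$$\mathbb E[GS]=2\,\mathbb E\sinh\ell\ge2\sinh I(S;O).$$
With side information $F$, apply this to each conditional law of $S$. One more use of Jensen's inequality gives $\mathbb E[GS]\ge2\sinh J(S|F)$.

## Appendix C. Power and noise in the linear scheme

The solution of the noiseless recursion (22) with $h_{-1}=0$ and $h_0=1$ is
$$h_i=\lambda^i\,\frac{1-(-w^2)^{i+1}}{1+w^2},\qquad\text{so}\qquad\lambda^i\tanh R\le h_i\le\lambda^i\quad(i\ge0).$$
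Thus $u_i$ is $h_i\sqrt a\,\theta$ plus independent Gaussian noise of variance
$$\frac1N\Bigl(h_i^2+(1-w^2)\sum_{l=1}^ih_{i-l}^2\Bigr)\le\frac{e^{Ri}}N(1+w+w^2)\le\frac{3e^{Ri}}N .$$

The difference $W_{i,j}-u_i$ depends only on the noise differences $Z_j-\bar Z$, so it is independent of $u_i$. By (21) and induction its variance is at most 1. For $c\ge1$, the choice of $n$ then gives
$$\mathbb EW_{i,j}^2\le1+e^{Ri}(a+3/N)\le1+4w^{n-i}.$$
A relay transmits $(n+1)/2$ times for each stream. Its energy in a frame is at most $p\bigl(n+1+\frac8{1-w}\bigr)$, which is less than $n+3$ for large $n$. The source spends energy 2.

The destination records $\sqrt{pc}\,u_n+Z_3$. Its noise variance is at most $1+3ce^{Rn}/N\le4$. Since $e^{R(n+2)}>\sigma/(ac)$, its signal power is $p\,ac\,h_n^2\ge p\,w^2\sigma\tanh^2R$.

## Appendix D. Evaluating the cut-set bound from below

Let $X_3=0$, and let all other inputs be jointly Gaussian with unit variance. Give any two relays in the same layer correlation $\rho\in(0,1)$, and make the source and the two layers independent. Given $k_i$ inputs of layer $i$, the variance of $\bar X_i$ is
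$$v_i=\Bigl(1-\frac{k_i}N\Bigr)^2\frac{\rho(1-\rho)}{1-\rho+k_i\rho}+\Bigl(1-\frac{k_i}N\Bigr)\frac{1-\rho}N\ \ge\ \Bigl(1-\frac{k_i}N\Bigr)\frac{1-\rho}{k_i+1/\rho}.\tag{23}$$
The value of the cut in the reciprocal network is exactly
$$\tfrac12\log(1+k_2bv_1)+\tfrac12\log\bigl[(1+k_1a)(1+cv_2)+k_1bv_2\bigr].\tag{24}$$

Assume the hypotheses of Theorem 3(2), fix $\rho$, and take a minimizing cut for each $N$. Its value is bounded, by the upper bound already proved. Hence $k_1a$, $cv_2$ and $k_2v_1$ are bounded.

Since $Na\to\infty$, we get $k_1/N\to0$. Since $c\to\infty$, we get $v_2\to0$, and so $k_2\to\infty$ by (23). The bound on $k_2v_1$ and (23) give $k_2=O(k_1+1)$. Therefore $k_1\to\infty$ and $k_2/N\to0$.

It follows from (23) that $\liminf k_iv_i\ge1-\rho$ for both $i$. By the Cauchy–Schwarz inequality, (24) is at least
$$\tfrac12\log\bigl[(1+k_2bv_1)(1+k_1bv_2)\bigr]\ge\log\bigl(1+b\sqrt{k_1v_1k_2v_2}\bigr)\ge\log\bigl(1+(1-\rho)b\bigr)-o(1).$$
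Letting $\rho\downarrow0$ completes the proof of Theorem 3(2).

For Remark 1, take $Na=b=c=1$ and $\rho=\frac12$, and drop the backward term $k_1bv_2$ from (24). Suppose $k_1\le k_2$. If $k_1\ge N/2$, then $k_1a\ge\frac12$. If $k_2=0$, then $cv_2\ge\frac14$. Otherwise (23) gives $k_2bv_1\ge\frac1{12}$. Every such cut therefore has value at least $\frac12\log\frac{13}{12}$.

## Appendix E. Acyclic subnetworks

Delete any set of directed links from (1) so that no directed cycle remains. Number the relays $1,\dots,2N$ so that every remaining link between relays goes from a lower number to a higher one. Independently for each $i$, put relay $i$ on the destination side of a cut with probability
$$q_i=N^{-1/3}\,N^{-i/(6N)}\in[N^{-2/3},N^{-1/3}],$$
and let $\xi_i$ be the indicator of this event.

Fix any input distribution. The destination side can estimate a sum of relay inputs $\sum_{j\in A}X_j$ by $\sum_{j\in A}\xi_jX_j/q_j$. This estimate is unbiased given the inputs, and its mean square error is at most $\sum_{j\in A}1/q_j$. The estimate of the signal entering relay $i$ does not involve $\xi_i$.

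Apply (6) to every receiver on the destination side. The expected value of the cut is at most
$$\frac12\Bigl[Na\cdot N^{-1/3}+r_2\sum_{j<i}\frac{q_i}{q_j}+r_3\,N\cdot N^{2/3}\Bigr].$$
The double sum is at most $2N/(N^{1/(6N)}-1)\le12N^2/\log N$. By the cut-set bound, the capacity of the subnetwork is at most
$$\frac{Na+c}{2N^{1/3}}+\frac{6b}{\log N}.$$
For $Na=b=c=1$ this is $O(1/\log N)$, which completes the proof of Theorem 2.
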